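# Self-triggered $k$-order coverage control with a vanishing request frequency

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the deployment of mobile agents over a convex body in which every event must be served by its $k$ nearest agents. Tabatabai, Ajina and Nowzari proposed a self-triggered algorithm for this task and stated that it always converges to the centroidal configurations. We show that this statement fails on an open set of initial conditions in an example with three agents and $k=2$. We then modify the algorithm and prove a stronger result, assuming that the agents share a step counter and that the density is positive almost everywhere. From every initial configuration the network approaches the centroidal set. The distance from each agent to its centroid is $O(t^{-1/2})$ outside a set of times whose upper density can be made arbitrarily small. Each agent needs only $o(T)$ requests in $T$ steps, whereas the original algorithm makes linearly many. If the domain and density are globally subanalytic, the agents travel a finite distance, converge to a single centroidal configuration, and need $O(\sqrt T\log T)$ requests.

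## I. Introduction

This paper concerns a team of mobile agents that must spread over a region while exchanging few messages. In tasks such as localization and redundant sensing, each point has to be served by $k$ agents. The goal is then a configuration in which each agent sits at the centroid of the points for which it is among the $k$ nearest. In a self-triggered strategy, each agent decides from its own stored data when to request the positions of the others.

For $k\ge2$, the regions of two agents overlap, so the agents can approach the same point. An arbitrarily short move can then exchange their regions. We show that this can prevent convergence when requests are asynchronous, and that it can be cured with less communication.

*Literature review.* Centroid-based coverage control is developed in [2] and extended to higher order in [3]. Nowzari and Cortés [4] gave a self-triggered algorithm for $k=1$. The closest work is that of Tabatabai, Ajina and Nowzari [1], who extend [4] to general $k$. Their Proposition VI.1 asserts asymptotic convergence for every trigger tolerance $\varepsilon$ up to the diameter of the domain. It gives no rate, and the savings in communication are shown by simulation. Later work for $k=1$ treats event-triggered broadcasts [5], unicycles [6], and regulation of the average update rate to a prescribed value [7].

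For the synchronous Lloyd iteration with $k=1$, nondegeneracy of limit points is proved in [8]. Portales, Cazelles and Pauwels [9] prove that it converges to a single configuration for globally subanalytic densities. We borrow their use of definable integrals and Kurdyka's inequality. Analyses of asynchronous descent such as [10], [11] assume that the function coupling the blocks has a Lipschitz gradient. Here the gradient is discontinuous. Our design uses two further known ideas: vanishing dead zones, used for self-triggered consensus in [12], and timers that lengthen during inactivity, as in the Trickle protocol [13].

*Statement of contributions.* We add an adaptive dead zone to the motion law of [1] and require requests only at deadlines that recede while an agent is at rest. For densities that are positive almost everywhere, Theorem VI.1 proves convergence to the centroidal set, a $t^{-1/2}$ rate at most times, and a vanishing request frequency. For globally subanalytic data it also proves finite length and convergence to one configuration. The theorem allows any $k$, coincident agents, and unbounded gaps between requests. It needs a common step counter, but no simultaneous requests after initialization. Proposition VII.1 shows that some change to the algorithm of [1] is necessary.

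*Organization.* Sections II–IV give the preliminaries, the problem and the uncertain partitions. Section V describes the algorithm and Section VI analyzes it. Section VII contains the counterexample, and Section VIII concludes.

## II. Preliminaries

### A. Basic geometric notions

Let $S\subset\mathbb R^d$, $d\ge2$, be compact and convex, with nonempty interior and diameter $D$. The density $\phi$ is positive almost everywhere on $S$ and has integral one. A measurable set $A\subset S$ has mass $M_A=\int_A\phi$ and, if $M_A>0$, centroid $C_A=M_A^{-1}\int_Aq\,\phi(q)\,dq$. Its circumradius is $\operatorname{cr}(A)$.

### B. Definable functions

Globally subanalytic pairs $(S,\phi)$ include polytopes with a density that is analytic near $S$, or polynomial on each piece of a finite polyhedral partition. "Definable" refers to the o-minimal structure $\mathbb R_{\mathrm{an},\exp}$. The following facts are used only for Theorem VI.1(iv).

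**(F1)** [14] If $F(x,q)$ is globally subanalytic and integrable in $q$ for every $x$, then $x\mapsto\int F(x,q)\,dq$ is definable.

**(F2)** [15, Theorem 1] Let $f>0$ be a definable $C^1$ function on a bounded open set. There are $c,s_0>0$ and a positive, increasing, definable $C^1$ function $\Psi$ on $(0,s_0)$ such that $\Psi'(f)\|\nabla f\|\ge c$ wherever $f<s_0$.

## III. Problem statement

### A. $k$-order Voronoi partitions

Let $1\le k<n$ and $P=(p_1,\dots,p_n)\in S^n$. Rank the agents at each $q\in S$ by their distance from $q$. To rank coincident agents, fix a unit vector $e$, put $E=(e,2e,\dots,ne)$, and use the ranking for $P+sE$ as $s\downarrow0$. Thus, if $p_i=p_j$, agent $i$ precedes $j$ when $(i-j)\langle q-p_i,e\rangle>0$. The ranking is strict for almost every $q$.

The *dominant cell* $W_i$ is the set where agent $i$ is among the first $k$. For distinct positions, it is the union of the $k$-order Voronoi cells of agent $i$, up to a null set.

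### B. Objective for higher-order coverage

The objective is
$$
\mathcal H(P)=\frac1k\int_S\min_{|I|=k}\sum_{i\in I}\|q-p_i\|^2\phi(q)\,dq=\frac1k\sum_i\int_{W_i}\|q-p_i\|^2\phi(q)\,dq\le D^2 .
$$
Write $M_i=M_{W_i}$ and $\rho_i=\|p_i-C_{W_i}\|$, with $\rho_i=0$ if $M_i=0$. Set
$$
G_i(P)=\int_{W_i}(q-p_i)\phi(q)\,dq,\qquad \mathcal Z=\{P\in S^n: G(P)=0\},
$$
where $G=(G_1,\dots,G_n)$. We call $\mathcal Z$ the *centroidal set*. Although $G$ is discontinuous, it behaves well at $\mathcal Z$.

**Lemma III.1.** *The set $\mathcal Z$ is compact. At its points, the dominant cells have positive mass and, up to null sets, do not depend on how ties are treated. Moreover:*

*(a) if $G(P^\nu)\to0$, then $\operatorname{dist}(P^\nu,\mathcal Z)\to0$;*

*(b) if $\operatorname{dist}(P^\nu,\mathcal Z)\to0$, then $\rho_i(P^\nu)\to0$ for all $i$;*

*(c) there are $r_0,\mu>0$ such that $M_i(P)\ge\mu$ for all $i$ whenever $\operatorname{dist}(P,\mathcal Z)\le r_0$.*

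*Proof.* Let $W_i^-$ be the set where fewer than $k$ other agents are at least as close as agent $i$. Let $W_i^+$ be the set where fewer than $k$ are strictly closer. If $P^\nu\to P$, almost every point of $W_i^-(P)$ eventually lies in $W_i(P^\nu)$, and almost every point outside $W_i^+(P)$ eventually does not. Hence $M_i$ and $G_i$ are continuous at $P$ whenever $W_i^+\setminus W_i^-$ is null.

For any configuration and $i\ne j$, put $z=(p_i+p_j)/2$. Let $u$ be the unit vector along $p_i-p_j$, or $\operatorname{sign}(i-j)e$ if the positions coincide. The function $\langle q-z,u\rangle$ is nonnegative on $W_i\setminus W_j$ and nonpositive on $W_j\setminus W_i$. Therefore
$$
\int_{W_i\triangle W_j}|\langle q-z,u\rangle|\,\phi(q)\,dq=\langle G_i-G_j,u\rangle+\tfrac12(M_i+M_j)\|p_i-p_j\|. \tag{1}
$$

Suppose $P^\nu\to P$ and $G(P^\nu)\to0$. If $p_i=p_j$, the right side of (1) tends to zero along $P^\nu$. Thin slabs have uniformly small mass, so the mass of $W_i(P^\nu)\triangle W_j(P^\nu)$ tends to zero.

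Take $q\in W_i^+(P)\setminus W_i^-(P)$ off the bisectors of distinct positions. If $N$ agents are strictly closer to $q$ than $p_i$, and $n_0$ agents are located at $p_i$, then $N<k<N+n_0$. For large $\nu$, these $n_0$ agents have ranks $N+1,\dots,N+n_0$ at $q$. So almost every such $q$ eventually lies in the union of the symmetric differences just considered. By Fatou's lemma, $W_i^+\setminus W_i^-$ is null at $P$, and continuity gives $G(P)=0$.

This proves (a) and compactness. Applied to constant sequences, it shows that ties are null and that $M_i,G_i$ are continuous at each point of $\mathcal Z$. There $M_i>0$, because $W_i^+$ contains a neighborhood of $p_i$ in $S$. Compactness now gives (b) and (c). ∎

### C. Communication and agent dynamics

Time is discrete, and each agent moves at most $\delta=v_{\max}\Delta t$ per step. An agent knows $S$, $\phi$, $n$, the step number and its own position. As in the convergence analysis of [1], a *request* at step $t$ returns the positions $P(t)$, before the moves of that step. All agents request at $t=0$.

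**Problem III.2.** Drive $P(t)$ to $\mathcal Z$ at a guaranteed rate, with a request frequency that tends to zero.

We measure progress by the *residuals* $\alpha_i(P)=\sqrt{M_i}\min\{\delta,\rho_i\}$. Since $\|G_i\|=M_i\rho_i$,
$$
\|G_i\|\le\max\{1,D/\delta\}\,\alpha_i. \tag{2}
$$

## IV. Space partition with uncertain information

We recall the construction of [1], [4]. Agent $i$ stores the last received positions $\hat p_j$, with radii $r_j$ equal to $\delta$ times their age. Its own entry is $\hat p_i=p_i$, $r_i=0$. Put
$$
d_j^-(q)=(\|q-\hat p_j\|-r_j)_+,\qquad d_j^+(q)=\|q-\hat p_j\|+r_j .
$$
The guaranteed and dual-guaranteed dominant cells are
$$
L=\bigcup_{I\ni i}\{q\in S: d_j^+\le d_{j'}^-\ \ \forall j\in I,\ j'\notin I\},\qquad
U=\bigcup_{I\ni i}\{q\in S: d_j^-\le d_{j'}^+\ \ \forall j\in I,\ j'\notin I\},
$$
where $|I|=k$. At a request we take $L=U=W_i$. At other steps $r_{j'}>0$ for $j'\ne i$, so the sets $\{d_j^+=d_{j'}^-\}$ are null. Hence $L\subset W_i\subset U$ up to null sets at all times.

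If $M_L>0$, the *proposed step* is directed toward $C_L$ and has length
$$
\sigma_i=\min\{\delta,(\|C_L-p_i\|-\operatorname{bnd})_+\},\qquad \operatorname{bnd}=2\operatorname{cr}(U)\Big(1-\frac{M_L}{M_U}\Big).
$$
If $M_L=0$, set $\sigma_i=0$. Steps remain in $S$ by convexity.

In the algorithm of [1], an agent requests when
$$
\operatorname{bnd}\ge\max\{\|C_L-p_i\|,\varepsilon\}, \tag{3}
$$
and it always takes the step proposed by its latest data. We regard (3) as satisfied when $M_L=0$, since $C_L$ is then undefined. This happens once the radii reach $D$. So each agent requests at least once every $\lceil D/\delta\rceil$ steps.

Define the *size* of the proposed step as $a_i=\sqrt{M_L}\,\sigma_i$ if $M_L\ge M_U/2$, and as $a_i=0$ otherwise. The next lemma is a quantitative form of the descent argument of [4].

**Lemma IV.1.** *We have $a_i\le\alpha_i(P)$, with equality at a request. If the agents of a set $J$ take their proposed steps and the others stay, the new configuration $P'$ satisfies*
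$$
k\big(\mathcal H(P)-\mathcal H(P')\big)\ge\sum_{i\in J}a_i^2. \tag{4}
$$

*Proof.* At a request, $a_i=\alpha_i$ by definition. In general we need only consider agents with $\sigma_i>0$. The centroid $C_{W_i}$ is the mass-weighted average of the centroids of $L$ and $W_i\setminus L$. Hence
$$
\|C_{W_i}-C_L\|\le(1-M_L/M_i)\operatorname{diam}U\le\operatorname{bnd}.
$$
It follows that $\sigma_i\le\min\{\delta,\rho_i\}$, and so $a_i\le\alpha_i$.

Let $u$ be the direction of the step. Then $\langle u,C_{W_i}-p_i'\rangle\ge\|C_L-p_i'\|-\operatorname{bnd}\ge0$, which gives
$$
\|p_i-C_{W_i}\|^2-\|p_i'-C_{W_i}\|^2\ge\sigma_i^2 .
$$
Bounding $\mathcal H(P')$ by means of the old cells and applying the parallel axis theorem, we get $k\mathcal H(P')\le k\mathcal H(P)-\sum_{i\in J}M_i\sigma_i^2$. ∎

## V. Self-triggered coverage with a dead zone

Fix $\eta>0$, $\beta\in(0,1)$ and an integer $B\ge1$. Put $\theta=\beta/(4n)$. Divide time into consecutive *stages* $m=1,2,\dots$ of $4^m$ steps, and divide stage $m$ into *epochs* of $\ell_m$ steps. The constants for stage $m$ are
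$$
\ell_m=2^{m-\lceil\log_2m\rceil},\qquad \eta_m=\eta2^{-m},\qquad \lambda_m=\theta\ell_m\eta_m/B .
$$
The sequence $\ell_m$ is nondecreasing and of order $2^m/m$. In particular, $\lambda_m\to0$.

### A. Motion control

Let $o_i$ be the total size of the moves that agent $i$ has already made in the current epoch. The agent takes its proposed step if and only if $a_i\ge\tau_i$, where
$$
\tau_i=\begin{cases}\eta_m,&o_i<\lambda_m,\\ o_i,&o_i\ge\lambda_m.\end{cases} \tag{5}
$$
Every move in stage $m$ has size at least $\eta_m$, because the second case can occur only after a move in the same epoch. The first case excludes very short moves. The second prevents a long drift made of many small moves.

### B. Update decision policy

A *check* of an agent is a step at which it requests or moves. After a check at step $t$ of stage $m$, the agent replaces its deadline by
$$
t+B+\lfloor\theta\min\{x,\ell_m\}\rfloor. \tag{6}
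$$
Here the *idle time* $x$ is the time since its latest move. Thus $x=0$ if it moves at $t$, and we set $x=t$ if it has never moved.

The agent must request when it reaches its deadline. It may make additional requests by any rule. The *lazy policy* makes none.

### C. The dead-zone centroid algorithm

All deadlines are initially $0$. At each step, agent $i$ does the following.

1. If an epoch begins, set $o_i=0$.
2. Request if the deadline has been reached or an additional request is wanted.
3. Compute $L$, $U$, $\sigma_i$, $a_i$ and $\tau_i$.
4. If $a_i\ge\tau_i$, take the proposed step and add $a_i$ to $o_i$.
5. If this step is a check, set the deadline by (6).

If (3) is the rule for additional requests and $B\ge\lceil D/\delta\rceil$, the deadlines force no further request. This case is the algorithm of [1] with only its motion law changed.

## VI. Convergence analysis

The analysis rests on steps at which all residuals are small in the *same* configuration. The dead zone produces such steps in every late epoch, so we never have to compare $G$ at the request times of different agents.

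**Theorem VI.1.** *Let $S$ and $\phi$ be as in Section II-A, let $1\le k<n$, and let $P(0)\in S^n$ be arbitrary. Under the dead-zone centroid algorithm, with any additional requests, $\mathcal H$ is nonincreasing and the following hold.*

*(i) $\operatorname{dist}(P(t),\mathcal Z)\to0$, and $\|p_i(t)-C_{W_i(P(t))}\|\to0$ for every $i$.*

*(ii) In stage $m$, the fraction of steps with $\max_i\alpha_i\ge\eta2^{-m}$ is at most $\beta+B/\ell_m+f_m$, where $f_m\ge0$ and*
$$
\sum_mf_m\le\frac{4nkBD^2}{\beta\eta^2}.
$$
*Moreover, $\max_i\rho_i(P(t))\le2\eta/\sqrt{\mu t}$ outside a set of times of upper density at most $\beta$, with $\mu$ as in Lemma III.1.*

*(iii) Under the lazy policy, each agent makes $o(T)$ requests in the first $T$ steps.*

*(iv) If $S$ and $\phi$ are globally subanalytic, then $\sum_t\|P(t+1)-P(t)\|<\infty$ and $P(t)$ converges to a point of $\mathcal Z$. Under the lazy policy, each agent then makes $O(\sqrt T\log T)$ requests.*

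For comparison, if all agents request and take their proposed steps at every step, (4) gives $\min_{t<T}\max_i\alpha_i\le D\sqrt{k/T}$. Parts (ii) and (iii) retain this order in $T$ with a vanishing fraction of the requests.

Call agent $i$ *unsettled* at step $t$ if $\alpha_i(P(t))\ge\tau_i(t)$. Call a step *quiet* if no agent is unsettled. Call an epoch of stage $m$ *light* if each agent's moves in it have total size less than $\lambda_m$.

**Lemma VI.2.** *A light epoch of stage $m$ has at most $\beta\ell_m+B$ steps that are not quiet. For all large $m$, every epoch of stage $m$ contains a quiet step.*

*Proof.* Consider an epoch with $K$ moves in total, and write $\ell=\ell_m$. Cut the epoch after every step at which some agent moves. This gives at most $K$ blocks that end with a move, and possibly a final block without moves.

On each block, the configuration and all thresholds are constant. By Lemma IV.1, an agent that moves is unsettled, and an unsettled agent moves whenever it requests.

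Suppose a block ends with a move of agent $i$. Then $i$ is unsettled throughout the block, so it has no earlier check in the block. By (6), the block has length at most $B+\theta\min\{x,\ell\}$, where $x$ is the idle time at the previous check of $i$. A block ending at $t=0$ has length one and satisfies this bound with $x=0$.

For an agent's first move in the epoch, bound the minimum by $\ell$. For its later moves, $x$ is at most the time since its preceding move, and these times sum to at most $\ell$. So the blocks ending with moves have total length at most $BK+2n\theta\ell$.

If the final block is not quiet, some agent has no check in it, and its length is at most $B+\theta\ell$. The number of steps that are not quiet is therefore at most
$$
B(K+1)+(2n+1)\theta\ell. \tag{7}
$$
In a light epoch, $K\le n\lambda_m/\eta_m=n\theta\ell/B$. Since $(3n+1)\theta\le\beta$, the first claim follows.

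In any epoch, an agent makes at most $\theta\ell/B+1$ moves while $o_i<\lambda_m$. Each later move at least doubles $o_i$ and requires $\eta_m\le o_i\le a_i\le\delta$. There are thus $O(m)$ later moves, and (7) is at most $\beta\ell_m+O(m)$. This is less than $\ell_m$ for large $m$. ∎

**Lemma VI.3.** *Let $A$ be the total size of all moves in a finite or infinite time interval starting at $t_0$. If $\operatorname{dist}(P(t_0),\mathcal Z)+A\sqrt{2/\mu}\le r_0$, the path of $P$ over this interval has length at most $A\sqrt{2/\mu}$.*

*Proof.* A move made within distance $r_0$ of $\mathcal Z$ has $M_L\ge M_U/2\ge\mu/2$, so $\sigma_i\le a_i\sqrt{2/\mu}$. By induction, the trajectory stays within distance $r_0$ of $\mathcal Z$ throughout the interval. Summing over the moves gives the bound. ∎

**Proof of Theorem VI.1.** By (4), $\mathcal H(P(t))$ decreases to a limit $\mathcal H_\infty$, and the squared sizes of all moves sum to at most $kD^2$.

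*Part (i).* Let $a^*$ be the largest size of a move in an epoch, or zero if there is none. Then $a^*\to0$ along the epochs. An agent's last move in an epoch is made either with $o_i<\lambda_m$ or with $o_i\le a^*$. Its moves in that epoch therefore have total size at most $\lambda_m+2a^*$. Hence both the total size per epoch and the thresholds tend to zero.

By Lemma VI.2, we can choose a quiet step in every late epoch. Along these steps $G\to0$ by (2), so the distance to $\mathcal Z$ tends to zero by Lemma III.1(a). The total size of the moves between consecutive chosen steps also tends to zero. Lemma VI.3 then gives $\operatorname{dist}(P(t),\mathcal Z)\to0$ along all steps, and Lemma III.1(b) completes the proof.

*Part (ii).* Let $f_m$ be the fraction of the $4^m/\ell_m$ epochs of stage $m$ that are not light. In each such epoch, the squared sizes sum to at least $\eta_m\lambda_m$. Thus
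$$
kD^2\ge\sum_mf_m\frac{4^m}{\ell_m}\eta_m\lambda_m=\frac{\theta\eta^2}{B}\sum_mf_m .
$$
At a quiet step of a light epoch, all residuals are below $\eta_m$. Lemma VI.2 now gives the stated fraction.

Since $f_m\to0$, $\ell_m\to\infty$ and $\ell_m=o(4^m)$, counting epoch by epoch leaves at most $\beta T+o(T)$ exceptional steps before $T$. By (i), eventually $M_i\ge\mu$, and also $\eta_m<\delta\sqrt\mu$. Then $\alpha_i<\eta_m$ implies $\rho_i<\eta2^{-m}/\sqrt\mu$. Finally, $t<4^{m+1}$ in stage $m$.

*Part (iii).* Fix an agent. Its moves divide $[0,T)$ into $K_T$ intervals, each starting at a move or at $0$. Under the lazy policy, consecutive checks within an interval have idle times $x$ and $x'$ with
$$
x'\ge x+\max\{1,\theta\min\{x,\ell_m\}\},
$$
where $m$ is the stage of the first check. So an interval of length $g$ contains at most $2+\log_{1+\theta}g$ checks with $x\le\ell_m$.

Any two checks of stage $m$ with $x>\ell_m$ are at least $\theta\ell_m$ steps apart, whether or not a move separates them. Stage $m$ therefore has at most $1+4^m/(\theta\ell_m)=O(m2^m)$ of them. By concavity of the logarithm, the number of requests before $T$ is at most
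$$
K_T\Big(2+\log_{1+\theta}\frac T{K_T}\Big)+O(\sqrt T\log T). \tag{8}
$$
If $\mathcal H$ drops by $\Delta_m$ in stage $m$, that stage has at most $k\Delta_m/\eta_m^2=o(4^m)$ moves. Thus $K_T=o(T)$, and (8) is $o(T)$.

*Part (iv).* Extend $\mathcal H$ and $G$ to $(\mathbb R^d)^n$ by the same formulas. By (F1), $\mathcal H$ is definable. By dominated convergence, it is $C^1$ where the positions are distinct, with $\nabla\mathcal H=-2G/k$.

Apply (F2) to $\mathcal H-\mathcal H_\infty$ on the set of configurations that have distinct positions, satisfy $\mathcal H>\mathcal H_\infty$, and lie in a fixed open ball containing $S^n$. Near zero, $\Psi'$ is integrable and, being definable, monotone. Rescale it, or replace it by a constant if it is nondecreasing. After decreasing $s_0$, this gives a continuous, nonincreasing, integrable function $\psi$ on $(0,s_0)$ with
$$
\psi(\mathcal H(P)-\mathcal H_\infty)\,\|G(P)\|\ge1\qquad\text{if }0<\mathcal H(P)-\mathcal H_\infty<s_0. \tag{9}
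$$
Our ranking gives $G(P+sE)\to G(P)$ as $s\downarrow0$. So (9) also holds at configurations in $S^n$ with coincident agents.

By (ii) and (2), every late stage $m$ contains a step $t_m$ with $\|G(P(t_m))\|\le c_12^{-m}$, for a constant $c_1$. Put $h_m=\mathcal H(P(t_m))-\mathcal H_\infty$, which is below $s_0$ for large $m$. If $0<s<h_m$, then (9) gives $2^m\le c_1\psi(s)$. Summing over large $m$,
$$
\sum_m2^mh_m=\int_0^{s_0}\sum_{m:\,h_m>s}2^m\,ds\le2c_1\int_0^{s_0}\psi(s)\,ds<\infty .
$$
Let $A_m$ be the total size of the moves in stage $m$. By (4), $\eta_{m+1}A_{m+1}\le kh_m$, so $\sum_mA_m<\infty$.

Lemma VI.3, applied to $[t_m,\infty)$ for large $m$, gives finite length. The limit lies in $\mathcal Z$ by (i). Stage $m$ has at most $A_m/\eta_m=o(2^m)$ moves. Hence $K_T=o(\sqrt T)$, and (8) gives the bound on requests. ∎

## VII. A counterexample for the original algorithm

Without the dead zone, two agents can overtake each other forever, each requesting only when its own residual is small.

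**Proposition VII.1.** *Let $S=[0,100]\times[-h,h]$ with $h=1/100$ and uniform density. Let $n=3$, $k=2$, $\delta=20$ and $\varepsilon=77$. From every initial configuration in a neighborhood of $((1,0),(2,0),(79,0))$, the algorithm of [1] converges to*
$$
P^*=((25,0),(25,0),(75,0)),
$$
*and $\max_i\rho_i(P(t))\ge25$ for all $t\ge2$.*

The limit is not centroidal, however ties are treated. Both coincident agents cover the left half of $S$, whose centroid they occupy, and between them they must also cover the right half.

*Proof.* Each dominant cell is the set where that agent is not the farthest. For agents on the axis at $x<y<z$, the middle agent has cell $S$, and the three centroids have abscissas
$$
\frac{x+z}4,\qquad50,\qquad50+\frac{x+z}4. \tag{10}
$$

*Guaranteed cells.* Consider an agent with abscissa $p$ whose stored positions have abscissas $u<v$ and radius $r$. Its set $L$ has two pieces, according to which other agent is certainly the farthest. Distances in $S$ exceed differences of abscissas by at most $2h$. For the piece on which the agent stored at $v$ is farthest, this gives two facts.

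- The piece is null if $v-u\le2r-\frac12$ or $|v-p|\le r-\frac12$.
- If $v-u\ge2r+\frac12$ and $v-p\ge r+\frac12$, it is the part of $S$ to the left of $\min\{\frac{u+v}2-r,\frac{p+v-r}2\}$, with an error of at most $h$ in the boundary.

The other piece is described symmetrically. Also, $U=S$ whenever the agent is nowhere the farthest in some configuration compatible with its data.

*The first two steps.* Start from the stated configuration. By (10) and the speed limit, step $0$ leads to abscissas $(20,22,70)$. At step $1$ all radii equal $20$.

- The first agent has $L\approx[0,20.5]\times[-h,h]$ and $U=S$. So $\operatorname{bnd}>79$ and $\|C_L-p_1\|<10$, and it requests.
- The second has $L\approx([0,20]\cup[60,100])\times[-h,h]$ and $U=S$. So $39<\operatorname{bnd}<41$ and $\|C_L-p_2\|<36$. It neither requests nor moves.
- The third has $M_L=0$ and requests.

The new abscissas are $(22.5,22,72.5)$, so the first two agents have changed order. These decisions persist under small perturbations, and $P(1)$ and $P(2)$ depend continuously on $P(0)$.

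*Induction.* Put $\gamma_t=4^{-t}/100$, and name the agents by their current order. We claim that the following hold at each $t\ge2$.

(a) The left agent last requested at $t-2$, and the other two at $t-1$.

(b) The left and middle abscissas are $25-w_t$ and $25-w_{t+1}$, where $0.4^t\le w_t\le3.5$ and $0.4\le w_{t+1}/w_t\le0.9$. The right abscissa is within $\gamma_{t+1}$ of $75-w_{t+1}$.

(c) In absolute value, the left ordinate is at most $\gamma_t$, and the other two are at most $\gamma_{t+1}$.

In the unperturbed trajectory $w_2=3$ and $w_3=2.5$. So the claim holds at $t=2$ on a neighborhood of the initial configuration. Assume that it holds up to $t$.

The middle agent is closer than the right agent to all points with abscissa at most $30$. It is closer than the left agent to the remaining points, because $5(w_t-w_{t+1})>4h\gamma_t$. Its dominant cell is therefore $S$, and its distance from the centroid is at least $25$.

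Its data have $r=20$, $u\in[21.5,25]$ and $v\in[69.5,75.5]$. Thus $L$ has one piece, whose right boundary has abscissas in $[25.4,30.3]$. This gives $69<\operatorname{bnd}<75$, while its distance from $C_L$ is below $26$. So it neither requests nor moves.

The left agent has $r=40$ and $v-u\le79$. The right agent has $r=20$ and $v-u\le4$. Both have $M_L=0$, so both request and move to their exact centroids, which are within reach.

Write their bisector as $q_1=\xi+sq_2$. By (b) and (c), $|s|\le\gamma_t$, and $\xi$ is within $\gamma_t^2$ of the mean of their abscissas. Integration gives the new positions
$$
\Big(\frac\xi2+\frac{s^2h^2}{6\xi},\ \frac{sh^2}{3\xi}\Big),\qquad
\Big(50+\frac\xi2-\frac{s^2h^2}{6(100-\xi)},\ -\frac{sh^2}{3(100-\xi)}\Big).
$$
Each coordinate is within $\gamma_t/100$ of its on-axis value from (10). If the first new abscissa is $25-w_{t+2}$, then
$$
\Big|w_{t+2}-\frac{w_t+w_{t+1}}4\Big|\le\frac{\gamma_t}{10}\le\frac{w_{t+1}}{400}.
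$$
The map $R\mapsto(1+1/R)/4$ sends $[0.4,0.9]$ into $[0.52,0.875]$. Hence $0.4\le w_{t+2}/w_{t+1}\le0.9$. The left agent overtakes the middle one, and (a)–(c) hold at $t+1$. Since $w_t\to0$ and $\gamma_t\to0$, the trajectory converges to $P^*$. ∎

The failure does not come from our convention for $M_L=0$. On the axis, the left agent has $U=S$ and $\operatorname{bnd}=D$ in that case, so (3) holds with any point of $S$ in place of $C_L$. If the right agent sometimes waits instead of requesting, its abscissa $z_t$ is still nondecreasing in $[70,75]$. The sequence of left abscissas, $x_{t+2}=(x_t+z_t)/4$, is then still strictly increasing and below $25$, and the overtaking continues.

The proof in [1] uses continuity of the motion map, which fails at $P^*$. With exact information, an arbitrarily small displacement changes an agent's target from $(25,0)$ to $(50,0)$.

## VIII. Conclusions

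The self-triggered algorithm of [1] can converge to a configuration that is not centroidal. An adaptive dead zone restores convergence for every density that is positive almost everywhere. With receding deadlines, it also gives a $t^{-1/2}$ rate at most times and a vanishing request frequency. Globally subanalytic data give finite length and a single limit.

The dead zone has a cost: it can slow the agents where the synchronous Lloyd iteration would converge geometrically. The limits need not be local minima of $\mathcal H$, and we do not claim that the request bounds are optimal.

## References

[1] D. Tabatabai, M. Ajina, and C. Nowzari, "Self-triggered distributed $k$-order coverage control," arXiv:1903.04726, 2019.

[2] J. Cortés, S. Martínez, T. Karatas, and F. Bullo, "Coverage control for mobile sensing networks," *IEEE Trans. Robot. Autom.*, vol. 20, 2004.

[3] B. Jiang, Z. Sun, B. D. O. Anderson, and C. Lageman, "Higher order mobile coverage control with applications to clustering of discrete sets," *Automatica*, vol. 102, 2019.

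[4] C. Nowzari and J. Cortés, "Self-triggered coordination of robotic networks for optimal deployment," *Automatica*, vol. 48, 2012.

[5] M. Ajina, D. Tabatabai, and C. Nowzari, "Asynchronous distributed event-triggered coordination for multiagent coverage control," *IEEE Trans. Cybern.*, vol. 51, 2021.

[6] Y. Zhou, L. Kong, S. Sosnowski, Q. Liu, and S. Hirche, "Distributed event- and self-triggered coverage control with speed constrained unicycle robots," arXiv:2107.14580, 2021.

[7] P. Zhu, J. Shi, C. N. Jones, and A. A. Malikopoulos, "Adaptive event-triggered model predictive coverage control with average update-rate regulation," arXiv:2610.15325, 2026.

[8] M. Emelianenko, L. Ju, and A. Rand, "Nondegeneracy and weak global convergence of the Lloyd algorithm in $\mathbb R^d$," *SIAM J. Numer. Anal.*, vol. 46, 2008.

[9] L. Portales, E. Cazelles, and E. Pauwels, "On the sequential convergence of Lloyd's algorithms," arXiv:2405.20744, 2024.

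[10] D. Davis, "The asynchronous PALM algorithm for nonsmooth nonconvex problems," arXiv:1604.00526, 2016.

[11] T. Sun, R. Hannah, and W. Yin, "Asynchronous coordinate descent under more realistic assumptions," arXiv:1705.08494, 2017.

[12] C. De Persis and P. Frasca, "Robust self-triggered coordination with ternary controllers," *IEEE Trans. Autom. Control*, vol. 58, 2013.

[13] P. Levis, N. Patel, D. Culler, and S. Shenker, "Trickle: A self-regulating algorithm for code propagation and maintenance in wireless sensor networks," in *Proc. NSDI*, 2004.

[14] R. Cluckers and D. J. Miller, "Stability under integration of sums of products of real globally subanalytic functions and their logarithms," *Duke Math. J.*, vol. 156, 2011.

[15] K. Kurdyka, "On gradients of functions definable in o-minimal structures," *Ann. Inst. Fourier*, vol. 48, 1998.
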